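\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{standassumption}[theorem]{Standing Assumption}
\newtheorem{setup}[theorem]{Setup}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Mart}{\mathrm{Mart}(\Omega)}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hF}{\widehat F}
\newcommand{\MOT}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Entropy Martingale Optimal Transport with Many Dates:\\ Sharp Thresholds for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Entropy Martingale Optimal Transport (EMOT) replaces the marginal constraints of Martingale Optimal Transport (MOT) by one penalty per date. Doldi and Frittelli showed that, for a fixed number $T$ of dates, the EMOT value tends to the MOT value as the penalties stiffen. We determine how fast $T$ may grow in this limit. We consider one asset with values in $[0,1]$, claims whose coordinatewise Lipschitz constants add up to at most one, and the worst-case gap between the two values. Suppose that the reference marginals have densities bounded by a fixed, sufficiently large constant. Then Wasserstein balls of radius $\eps$ close the gap if and only if $T\eps^{3/2}\to0$. The penalties $nW_1^q$ close it uniformly in $T$ if and only if $q\le3/2$. Calls with $N$ well-placed strikes, common to all maturities, close it if and only if $T/N^2\to0$. We also find the thresholds for H\"older continuous distribution functions. In contrast, the divergences obtained by rescaling a real-valued utility function that is differentiable at zero close the gap uniformly in $T$ and in the marginals. For exponential utility the worst-case gap has exact order $n^{-1/3}$ for all $T\ge2$.
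\end{abstract}

\section{Introduction}

This paper is about the difference
\begin{equation}\label{gap}
\underbrace{\inf_{Q\in\Mart,\ Q_t=\hQ_t\ \forall t}E_Q[c]}_{\MOT(c)}
\;-\;
\underbrace{\inf_{Q\in\Mart}\Big(E_Q[c]+\sum_{t=1}^T\mathcal D_t(Q_t)\Big)}_{\mathfrak D(c)} .
\end{equation}
The first term is the MOT value of the claim $c$: its lowest price among the martingale models with marginals $\hQ_1,\dots,\hQ_T$. The second is the EMOT value of Doldi and Frittelli \cite{DF}, in which other marginals are allowed at a cost $\mathcal D_t$. Their duality identifies it with a nonlinear subhedging value.

Three families of penalties are studied in \cite{DF}. They come from Wasserstein distances, from finitely many call prices and from utility functions. For each family, \eqref{gap} is shown to vanish as the penalties increase and $T$ stays fixed (Sections 2.5, 4.4, 4.5 and 5 there).

Can the restriction to a fixed $T$ be removed? Each new date adds a constraint to MOT and a penalty to EMOT, so it is not clear which value gains more. We show that the answer depends on the family of penalties, and we give it for all three.

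\subsection{Stability of robust prices}

\paragraph{A fixed number of dates}
On the real line, continuity of MOT in the marginals was proved by Backhoff-Veraguas and Pammer \cite{BP} and by Wiesel \cite{W}; see Jourdain and Pammer \cite{JP} for an extension. It fails in higher dimension, by Br\"uckerhoff and Juillet \cite{BJ}.

For two marginals, Guo and Ob\l\'oj \cite{GO} obtained approximation rates on the line for sufficiently smooth costs. Mattesini and Wiesel \cite{MW} proved H\"older estimates in any dimension, for a nondegenerate target, when some martingale coupling is comparable to the product of the marginals. Chen, Xu and Zhang \cite{CXZ} penalize the second of two marginals by a squared Wasserstein distance and add an entropic term. Under geometric assumptions they obtain a rate of convergence to MOT. None of these works lets the number of marginals grow.

\paragraph{Many dates}
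Problems with infinitely many marginals are treated by Guo, Tan and Touzi \cite{GTT} and by K\"allblad, Tan and Touzi \cite{KTT}. It is known that intermediate marginals can force a martingale to move. This is the idea behind the obstructed shadows of Nutz, Stebegg and Tan \cite{NST} and of Br\"uckerhoff, Huesmann and Juillet \cite{BHJ}. Our results measure how small a change of the marginals suffices to remove such an obstruction.

\subsection{EMOT with a growing horizon}

We work with one asset in $[0,1]$ and with the Lipschitz claims of \eqref{claims}. Our contributions are the following.
\begin{enumerate}
\item We construct marginals with bounded densities under which every calibrated martingale has to diffuse. Changing each marginal by $O(T^{-2/3})$ in $W_1$ lets most paths stay constant, and lowers the minimal price of a forward-start straddle by a fixed amount (Section \ref{secexample}).
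\item We show that the derivatives of almost optimal static hedges can be taken square summable over the dates, with a bound that depends neither on $T$ nor on the marginals (Section \ref{sechedge}). This shows that the exponent in the example is optimal.
\item We deduce the necessary and sufficient conditions collected in Table \ref{tab} (Section \ref{secappl}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Penalty & Bounded densities & $\beta$-H\"older distribution functions\\ \hline
$W_1$-ball of radius $\eps$ & $T\eps^{3/2}\to0$ & $T\eps^{p}\to0$\\
$nW_1^q$, uniformly in $T$ & $q\le3/2$ & $q\le p$\\
$nW_1^2$ & $T/n^3\to0$ & $T^{2/p-1}/n\to0$\\
$N$ best placed strikes & $T/N^2\to0$ & $T/N^{1+\beta}\to0$\\
Utility $nu(\cdot/n)$, $n\to\infty$ & no restriction on $T$ & no restriction on $T$
\end{tabular}
\caption{\label{tab}Conditions for the worst case of \eqref{gap} to vanish, under Standing Assumption \ref{standing}. Here $p=(1+2\beta)/(1+\beta)$, and the penalties are defined in Section \ref{secpen}.}
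\end{table}

These are worst-case statements: the marginals in the lower bounds vary with the penalty. In the first four rows we determine exactly when the gap vanishes, but not its exact order.

Several of our tools are borrowed. Passing a convex function from one maturity to the next is a device of Beiglb\"ock, Nutz and Touzi \cite{BNT} and of Beiglb\"ock, Lim and Ob\l\'oj \cite{BLO}. Lemma \ref{lemco} is a slight extension of \cite[Lemma 2]{BHN}, and Lemma \ref{lemdiag} adapts the regularization of Lasry and Lions \cite{LL}. The example uses balayage as in Chacon and Walsh \cite{CW}. It makes a straddle cheap by leaving common mass at rest, as in Hobson and Klimmek \cite{HK}.

\section{The convergence thresholds}

\subsection{Setting}

Let $I=[0,1]$, $T\ge2$, $x_0\in I$ and $\Omega=\{x_0\}\times I^T$. The set $\Mart$ consists of the laws under which the canonical process $X$ is a martingale. For $Q,\hQ\in\Mart$, the marginals at date $t$ are $Q_t,\hQ_t$ and their distribution functions are $F_t,\hF_t$. Norms $\|\cdot\|_r$ refer to Lebesgue measure $\Leb$ on $I$, so that $W_1(Q_t,\hQ_t)=\|F_t-\hF_t\|_1$.

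We write $c\in\mathcal L_T$ if $c:I^T\to\R$ satisfies
\begin{equation}\label{claims}
|c(x)-c(x')|\le\sum_{t=1}^TL_t|x_t-x_t'|\qquad\text{for some }L_t\ge0\text{ with }\sum_{t=1}^TL_t=1 .
\end{equation}
Such a claim has oscillation at most $1$. Examples are the Asian calls $(\frac1T\sum_tx_t-K)^+$ and the forward-start straddle
\[
c^*(x):=\tfrac12|x_T-x_1|.
\]

We use two classical results. The first is Strassen's theorem \cite{S}: probability measures $\nu_1,\dots,\nu_T$ on $I$ with mean $x_0$ that increase in convex order are the marginals of some $Q\in\Mart$. The second is the MOT duality of \cite[Theorem 1.1]{BHP}, in the form of \cite[Section 4.1]{DF}. It states that, for continuous $c$ and $\hQ\in\Mart$, the value $\MOT(c)$ is the supremum of $\sum_{t=1}^T\int\psi_t\,d\hQ_t$ over the continuous piecewise affine $\psi_t$ for which there are continuous $\Delta_t$ with
\begin{equation}\label{subhedge}
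\sum_{t=1}^T\psi_t(x_t)+\sum_{t=0}^{T-1}\Delta_t(x_0,\dots,x_t)(x_{t+1}-x_t)\le c(x)\quad\text{on }\Omega .
\end{equation}

\begin{standassumption}\label{standing}
We fix $\beta\in(0,1]$ and $M\ge30$, and set
\[
p:=\frac{1+2\beta}{1+\beta}\in(1,3/2].
\]
We denote by $\mathcal Q_T$ the set of $\hQ\in\Mart$, with $x_0$ arbitrary, such that $\hQ_t(J)\le M|J|^\beta$ for all closed intervals $J$ and all $t=1,\dots,T$.
\end{standassumption}

For $\beta=1$ this says that the marginals have densities bounded by $M$, and then $p=3/2$.

\subsection{Examples}\label{secpen}

The first three examples are the penalties of \cite{DF}. Each is nonnegative and vanishes at $\hQ_t$, so \eqref{gap} is nonnegative.

\begin{example}[Wasserstein distance]
A loss function is a convex, nondecreasing, lower semicontinuous $G:[0,\infty)\to[0,\infty]$ with $G(0)=0$. Take $\mathcal D_t(Q_t)=G(W_1(Q_t,\hQ_t))$. We denote by $\Gamma^W(T,G)$ the supremum of \eqref{gap} over $\hQ\in\mathcal Q_T$ and $c\in\mathcal L_T$.
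\end{example}

\begin{example}[Call prices]
Let $\mathcal K\subset(0,1)$ be a finite set of strikes. Take $\mathcal D_t(Q_t)=0$ if $\int(y-K)^+\,d(Q_t-\hQ_t)=0$ for all $K\in\mathcal K$, and $\mathcal D_t(Q_t)=\infty$ otherwise. We define $\Gamma^C(T,N)$ by taking the supremum of \eqref{gap} over $\hQ\in\mathcal Q_T$ and $c\in\mathcal L_T$, and then the infimum over all $\mathcal K$ with at most $N$ elements.
\end{example}

\begin{example}[Utility functions]\label{exutil}
Let $u:\R\to\R$ be concave, nondecreasing and differentiable at $0$, with $u(0)=0$ and $u'(0)=1$. Put $v^*(z)=\sup_x(u(x)-xz)$. The utility $nu(\cdot/n)$ induces the penalty
\[
\mathcal D_t(Q_t)=n\int v^*\big(dQ_t/d\hQ_t\big)\,d\hQ_t\quad\text{if }Q_t\ll\hQ_t,
\]
and $\mathcal D_t(Q_t)=\infty$ otherwise. For $u(x)=1-e^{-x}$ this is $n$ times the relative entropy $H(Q_t|\hQ_t)$. We denote by $\Gamma^u(T,n)$ the supremum of \eqref{gap} over $c\in\mathcal L_T$, all $x_0$ and \emph{all} $\hQ\in\Mart$.
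\end{example}

The next example gives lower bounds that do not rely on $T$ being large.

\begin{example}[Perturbing one date]\label{exone}
Let $\hQ_t=\Leb$ for $t\ge1$. Every martingale with these marginals has $X_T=X_1$, so $\MOT(-c^*)=0$. For $0<r\le1/2$, let $Q$ be the law under which $X_1=\dots=X_{T-1}$ is uniform and
\[
X_T=X_1\pm rX_1(1-X_1),
\]
with an independent fair sign. By a change of variables, $Q_T$ has density
\[
\frac12\sum_\pm\big(1\pm2r(1-2y)+r^2\big)^{-1/2}=\sum_{j\ge0}r^{2j}P_{2j}(1-2y),
\]
where the $P_j$ are the Legendre polynomials. As $|P_j|\le1$ on $[-1,1]$, this density is within $\frac43r^2$ of $1$. Bounding the entropy by the $\chi^2$-divergence, we get
\begin{equation}\label{onedate}
E_Q[-c^*]=-\frac r{12},\qquad \|F_T-\hF_T\|_\infty\le2r^2,\qquad H(Q_T|\hQ_T)\le2r^4 .
\end{equation}
\end{example}

\subsection{The main results}

For a loss function $G$ we set, with the convention $1/\infty=0$,
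\[
\kappa(T,G):=\sup_{0<\eps\le1}\frac{\eps^p}{1/T+G(\eps)} .
\]

\begin{theorem}\label{thmW}
Under Standing Assumption \ref{standing} we have $\Gamma^W(T,G)\le5\,(M\kappa(T,G))^{1/4}$. For any horizons $T_n\ge2$ and any loss functions $G_n$,
\[
\Gamma^W(T_n,G_n)\to0\quad\Longleftrightarrow\quad\kappa(T_n,G_n)\to0 .
\]
\end{theorem}

\begin{corollary}\label{corW}
Let Standing Assumption \ref{standing} hold and let $T_n\ge2$.
\begin{itemize}
\item[(i)] Let $G_n=0$ on $[0,\eps_n]$ and $G_n=\infty$ elsewhere, with $0<\eps_n\le1$. Then $\Gamma^W(T_n,G_n)\to0$ if and only if $T_n\eps_n^p\to0$.
\item[(ii)] Let $G_n(x)=nx^q$. If $1\le q\le p$, then $\sup_T\Gamma^W(T,G_n)\to0$. If $q>p$, then $\Gamma^W(T_n,G_n)\to0$ if and only if $T_n^{q/p-1}/n\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $\kappa=T_n\eps_n^p$. In (ii), $\kappa\le1/n$ if $q\le p$. If $q>p$, then $\kappa$ is within a factor $2$ of
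\[
\sup_{0<\eps\le1}\min\big(T\eps^p,\eps^{p-q}/n\big)=\big(T^{q/p-1}/n\big)^{p/q},
\]
where the supremum is attained at $\eps=(nT)^{-1/q}$.
\end{proof}

\begin{theorem}\label{thmC}
Under Standing Assumption \ref{standing}, equidistant strikes give $\Gamma^C(T,N)\le6\,(MT/N^{1+\beta})^{1/4}$. For any $T_n\ge2$ and $N_n\ge1$,
\[
\Gamma^C(T_n,N_n)\to0\quad\Longleftrightarrow\quad T_n/N_n^{1+\beta}\to0 .
\]
\end{theorem}

\begin{theorem}\label{thmU}
For every $u$ as in Example \ref{exutil}, $\sup_T\Gamma^u(T,n)\to0$ as $n\to\infty$. For $u(x)=1-e^{-x}$,
\[
\tfrac1{80}\,n^{-1/3}\le\Gamma^u(T,n)\le2\,n^{-1/3}\qquad\text{for all }T\ge2,\ n\ge1 .
\]
\end{theorem}

The upper bounds rest on Section \ref{sechedge}, and the lower bounds on Section \ref{secexample} and Example \ref{exone}. The proofs are completed in Section \ref{secappl}.

\section{Structure of almost optimal static hedges}\label{sechedge}

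No regularity of the marginals is assumed in this section. Put $\omega(y)=y(1-y)$. For functions on $I$ we write $f\preceq g$ if $g-f$ is convex, and we write $\co f$ for the largest convex minorant of $f$. Two elementary lemmas on $\co$ are proved in the Appendix.

\begin{theorem}\label{thmhedge}
Let $\hQ\in\Mart$, let $c$ satisfy \eqref{claims} and let $\delta>0$. There are $m\in\R$ and Lipschitz functions $\rho_1,\dots,\rho_T\ge0$ on $I$, vanishing at $0$ and $1$, such that the following hold with
\[
\varphi_t:=\frac1\delta\Big(\frac{L_t}2\,\omega-\rho_t\Big).
\]
\begin{itemize}
\item[(a)] The function $B_t:=\omega-\sum_{s>t}\rho_s$ is concave for $t=0,\dots,T$.
\item[(b)] $m+\sum_{t=1}^T\int\varphi_t\,dQ_t\le E_Q[c]$ for every $Q\in\Mart$.
\item[(c)] $m+\sum_{t=1}^T\int\varphi_t\,d\hQ_t\ge\MOT(c)-2\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $(\psi,\Delta)$ as in \eqref{subhedge} with $\sum_t\int\psi_t\,d\hQ_t\ge\MOT(c)-\delta$, and set $\Delta_T=0$. For a history $h=(x_1,\dots,x_t)$ define the affine function
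\[
V_t(h;y)=\sum_{s=1}^t\psi_s(x_s)+\sum_{s=0}^{t-1}\Delta_s\cdot(x_{s+1}-x_s)+\Delta_t\cdot(y-x_t),
\]
where $\Delta_s$ stands for $\Delta_s(x_0,\dots,x_s)$. Then $V_T\le c$ and $V_0(x_0)=0$. Moreover $V_t(h,y;y)=V_{t-1}(h;y)+\psi_t(y)$ for $h\in I^{t-1}$.

\textbf{Step 1}: a backward recursion. We construct functions $w_t(h;y)$ on $I^t\times I$ and convex Lipschitz functions $a_t,\chi_t$ on $I$ such that
\begin{align}
&0\preceq w_t(h;\cdot)\preceq a_t,\label{i1}\\
&|w_t(h;y)-w_t(h';y)|\le\textstyle\sum_{s\le t}L_s|x_s-x_s'|,\label{i2}\\
&w_t(h;y)+\chi_t(y)\ge V_t(h;y)-\delta\textstyle\sum_{s>t}L_s.\label{i3}
\end{align}
For $t=T$ take $w_T(h;y)=c(h)$ and $a_T=\chi_T=0$.

Suppose that the functions with index $t\ge1$ are given. Put $\lambda=L_t/\delta$ and $b=a_t-\lambda\omega$. For $h\in I^{t-1}$, Lemma \ref{lemdiag} applied to $(z,y)\mapsto w_t(h,z;y)$ gives a Lipschitz function $f_h$ with
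\begin{equation}\label{fh}
0\preceq f_h\preceq b,\qquad w_t(h,y;y)-\delta L_t\le f_h(y)+\tfrac\lambda2\omega(y)\le w_t(h,y;y).
\end{equation}
With $g=\chi_t-\psi_t+\frac\lambda2\omega$, define
\begin{align*}
\chi_{t-1}&=\co g,& w_{t-1}(h;\cdot)&=\co(f_h+g)-\co g,\\
a_{t-1}&=\co(b+g)-\co g,&\rho_t&=\delta\,(a_{t-1}-b).
\end{align*}

Since $g\preceq f_h+g\preceq b+g$, Lemma \ref{lemco} gives \eqref{i1} at $t-1$ and the convexity of $a_{t-1}$. It also gives
\begin{equation}\label{signs}
\rho_t\ge0,\qquad a_{t-1}-w_{t-1}(h;\cdot)\ge b-f_h .
\end{equation}
The map from $w_t(h,\cdot\,;\cdot)$ to $w_{t-1}(h;\cdot)$ is the same for all $h$, is monotone, and commutes with adding constants. Hence \eqref{i2} is preserved. By \eqref{fh} and \eqref{i3},
\[
f_h+g\ge V_{t-1}(h;\cdot)-\delta\textstyle\sum_{s\ge t}L_s .
\]
The right side is affine, so it also lies below $\co(f_h+g)$. This is \eqref{i3} at $t-1$, and the recursion is complete. We set $m=w_0(x_0)$.

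\textbf{Step 2}: proof of (a). Convex envelopes do not change the values at $0$ and $1$, so $\rho_t$ vanishes there. Summing the identities $\delta a_{s-1}=\delta a_s-L_s\omega+\rho_s$ over $s>t$ gives
\[
B_t=\Big(\sum_{s\le t}L_s\Big)\omega-\delta a_t,
\]
which is concave.

\textbf{Step 3}: proof of (b). By \eqref{signs} and \eqref{fh},
\[
w_{t-1}(h;y)+\varphi_t(y)\le f_h(y)+\tfrac\lambda2\omega(y)\le w_t(h,y;y).
\]
Since $w_{t-1}(h;\cdot)$ is convex, Jensen's inequality gives, for $Q\in\Mart$,
\[
E_Q[w_{t-1}(X_1,\dots,X_{t-1};X_{t-1})]+\int\varphi_t\,dQ_t\le E_Q[w_t(X_1,\dots,X_t;X_t)].
\]
Summing over $t$ proves (b).

\textbf{Step 4}: proof of (c). From $\co(b+g)\le b+g$ we get $\rho_t/\delta\le g-\chi_{t-1}$, that is, $\varphi_t\ge\psi_t-\chi_t+\chi_{t-1}$. From \eqref{i3} at $t=0$ we get $m\ge-\chi_0(x_0)-\delta$. Therefore
\[
m+\sum_{t=1}^T\int\varphi_t\,d\hQ_t\ge\sum_{t=1}^T\int\psi_t\,d\hQ_t-\delta+\sum_{t=0}^{T-1}\int\chi_t\,d(\hQ_{t+1}-\hQ_t).
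\]
The last sum is nonnegative because each $\chi_t$ is convex.
\end{proof}

\begin{lemma}\label{lemsquare}
The functions of Theorem \ref{thmhedge} satisfy
\[
\sum_{t=1}^T\rho_t\le\omega,\qquad\sum_{t=1}^T\|\varphi_t'\|_2^2\le\delta^{-2}.
\]
\end{lemma}

\begin{proof}
The concave function $B_0$ vanishes at $0$ and $1$, so $B_0\ge0$. This is the first claim. Integration by parts gives
\[
\int_0^1B_{t-1}'\rho_t'\,dy=-\int_{(0,1)}\rho_t\,dB_{t-1}'\ge0 .
\]
As $B_t=B_{t-1}+\rho_t$, it follows that $\|B_t'\|_2^2\ge\|B_{t-1}'\|_2^2+\|\rho_t'\|_2^2$. Hence $\sum_t\|\rho_t'\|_2^2\le\|\omega'\|_2^2=1/3$. By Minkowski's inequality and $\sum_tL_t^2\le1$,
\[
\delta\Big(\sum_t\|\varphi_t'\|_2^2\Big)^{1/2}\le\Big(\frac12+1\Big)\frac1{\sqrt3}\le1.\qedhere
\]
\end{proof}

\begin{corollary}\label{corstab}
For all $Q,\hQ\in\Mart$ and $c\in\mathcal L_T$,
\begin{equation}\label{cramer}
\MOT(c)\le E_Q[c]+3\Big(\sum_{t=1}^T\|F_t-\hF_t\|_2^2\Big)^{1/4}.
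\end{equation}
If $Q_t\le\hQ_t+\eta\,\Leb$ for some $\eta>0$ and all $t\ge1$, then also
\begin{equation}\label{domin}
\MOT(c)\le E_Q[c]+2\sqrt\eta .
\end{equation}
\end{corollary}

\begin{proof}
By (b) and (c),
\[
\MOT(c)-E_Q[c]\le2\delta+\sum_t\int\varphi_t\,d(\hQ_t-Q_t).
\]
Let $\Sigma$ be the sum in \eqref{cramer}. The sum above equals $\sum_t\int_0^1\varphi_t'(F_t-\hF_t)\,dy$, which is at most $\Sigma^{1/2}/\delta$ by Lemma \ref{lemsquare}. Take $\delta=\Sigma^{1/4}$, or let $\delta\downarrow0$ if $\Sigma=0$.

For \eqref{domin}, the functions $L_t/8-\delta\varphi_t=\rho_t+\frac{L_t}2(\frac14-\omega)$ are nonnegative, and their sum is at most $1/4$. Hence $\sum_t\int\varphi_t\,d(\hQ_t-Q_t)\le\eta/(4\delta)$. Take $\delta=\sqrt\eta/2$.
\end{proof}

By \eqref{onedate}, the exponent $1/4$ in \eqref{cramer} cannot be increased.

\section{Marginals that force the asset to move}\label{secexample}

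The construction resembles Newton's cradle: an impulse travels again and again along a row of short rods, which carry part of the mass. Each passage forces every path on the rods to jump. Yet each passage leaves the rods where they were.

\subsection{The construction}

\begin{setup}\label{setup}
Fix $0<A\le10^{-4}$. For $\ell>0$ let $k$ be the least multiple of $4$ with $k\ge\ell^{-\beta}/40$, and put
\[
\sigma=\frac1{2k},\qquad R=\Big\lceil\frac{2A^2}{\ell\sigma}\Big\rceil .
\]
We take $\ell$ so small that $\ell\le\sigma/10$ and $2\sigma\le A$. Then $R\ell\sigma\le3A^2$.

Divide $[\frac14,\frac34]$ into $k$ cells of length $\sigma$. Given an offset $\vartheta\in[-\sigma/4,\sigma/4]$, let $z_j$ be the midpoint of the $j$-th cell plus $\vartheta$. The probability measure $\mu_1$ consists of the following pieces, each with constant density.
\begin{itemize}
\item Pieces $0$ and $k+1$ are \emph{blocks} of mass $1/3$, on $[\frac18,\frac14]$ and $[\frac34,\frac78]$.
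\item Piece $j\in\{1,\dots,k\}$ is a \emph{rod} of mass $1/(3k)$ on $[z_j-\frac\ell2,z_j+\frac\ell2]$. We call this its rest position.
\end{itemize}
For $j=0,\dots,k$, \emph{move $j$} translates piece $j$ to the left and piece $j+1$ to the right. A rod is translated by $2\ell$ and a block by $2\ell/k$. A \emph{cycle} performs every move once, according to one of two schedules.
\begin{itemize}
\item \emph{Sequential}: the moves $0,1,\dots,k$ are made in this order, one per date.
\item \emph{Parallel}: all even moves are made at one date, and all odd moves at the next.
\end{itemize}
Running $R$ cycles defines $\mu_1,\dots,\mu_{T_0}$, where $T_0=1+R(k+1)$ or $T_0=1+2R$ respectively. For $T\ge T_0$ we put $\mu_t=\mu_{T_0}$ when $T_0\le t\le T$.
\end{setup}

In each cycle every rod is displaced once and then returns to rest. Rod $j$ always lies in $[z_j-\frac{5\ell}2,z_j+\frac{5\ell}2]$, which is contained in its cell. Each block moves outwards by a total of
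\begin{equation}\label{drift}
2R\ell/k=4R\ell\sigma\le12A^2,
\end{equation}
so it remains in $I$. Since the blocks have density $8/3$, their sum dominates at every date one fixed measure $\alpha_0$ of mass at least $\frac23-64A^2$.

\begin{lemma}\label{lemadm}
The measures $\mu_1,\dots,\mu_T$ are the marginals of some $\hQ\in\mathcal Q_T$.
\end{lemma}

\begin{proof}
A move preserves the mean and takes two pieces away from a point $y$ that separates them. A convex function minus a supporting line at $y$ is nonincreasing to the left of $y$ and nondecreasing to the right. So each move increases the measure in convex order, and Strassen's theorem gives $\hQ$.

Let $J$ be an interval of length $r\le1$. The blocks give it mass at most $8r/3$. If $r<\sigma$, it meets at most two cells, and each rod gives it mass at most
\[
\frac1{3k}\min(1,r/\ell)\le\frac{r^\beta}{3k\ell^\beta}\le\frac{40}3r^\beta .
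\]
If $r\ge\sigma$, it meets at most $3r/\sigma$ cells, whose rods have total mass at most $2r$. In both cases $\mu_t(J)\le30r^\beta$.
\end{proof}

\begin{lemma}\label{lemforce}
For either schedule and every offset, $\MOT(c^*)\ge A/48$.
\end{lemma}

\begin{proof}
For a closed set $S\subset I$ containing $0$ and $1$, define a kernel $\Pi_S$ as follows. If $y\in S$, then $\Pi_S(y,\cdot)$ is the point mass at $y$. If $y$ lies in a component $(a,b)$ of $I\setminus S$, then $\Pi_S(y,\cdot)$ is the law on $\{a,b\}$ with mean $y$, whose variance is $(y-a)(b-y)$. For convex $\phi$, the function $\Pi_S\phi$ replaces $\phi$ by its chords over these components. It is convex and agrees with $\phi$ on $S$.

\textbf{Step 1}: comparison with a Markov chain. Let $S_t=[0,\frac14]\cup\operatorname{supp}\mu_t\cup[\frac34,1]$. For $z\in S_1$ let $Z$ be the Markov martingale with $Z_1=z$ and transition kernel $\Pi_{S_t}$ from date $t-1$ to date $t$. Any martingale $X$ with $X_t\in S_t$ satisfies, for convex $\phi$,
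\[
E[\phi(X_t)\mid X_1,\dots,X_{t-1}]=E[\Pi_{S_t}\phi(X_t)\mid X_1,\dots,X_{t-1}]\ge\Pi_{S_t}\phi(X_{t-1}).
\]
Let $Q\in\Mart$ have marginals $\mu_t$. We iterate this inequality under $Q(\cdot\mid X_1=z)$, starting from $\phi=|\cdot-z|$. For $\mu_1$-almost every $z$ we obtain
\begin{equation}\label{compare}
E_Q\big[|X_T-z|\ \big|\ X_1=z\big]\ge E|Z_T-z| .
\end{equation}

\textbf{Step 2}: the chain spreads. Let $z\in S_1\cap[\frac38,\frac58]$. Let $\tau$ be the first date with $|Z_t-z|\ge A$, with $\tau=\infty$ if there is none, and put $Y=Z_{\tau\wedge T}-z$. Every cell contains a rod, so the jumps of $Z$ are at most $2\sigma\le A$. Hence $|Y|\le2A$.

Consider a path with $\tau>T$. At the start of each cycle it lies on a resting rod $j$ with $1<j<k$. It stays at the same point until that rod is displaced. At that date, the displaced rod is at distance at least $\ell$ from this point. The nearest rod on the other side is at distance at least $\sigma-3\ell\ge\sigma/2$. The conditional variance of this step is therefore at least $\ell\sigma/2$.

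So on $\{\tau>T\}$ the conditional variances add up to at least $R\ell\sigma/2\ge A^2$. Since $E[Y^2]$ is the expected sum of the conditional variances up to $\tau\wedge T$, we get $E[Y^2]\ge A^2P(\tau>T)$. The definition of $\tau$ gives $E[Y^2]\ge A^2P(\tau\le T)$. Thus $E[Y^2]\ge A^2/2$, and by optional stopping
\[
E|Z_T-z|\ge E|Y|\ge\frac{E[Y^2]}{2A}\ge\frac A4 .
\]
Since $\mu_1([\frac38,\frac58])=1/6$, inequality \eqref{compare} yields $E_Q|X_T-X_1|\ge A/24$.
\end{proof}

\subsection{Nearby models with a cheap straddle}

\begin{proposition}\label{propex}
Let $0<A\le10^{-4}$. In each of the following two situations there are $\hQ\in\mathcal Q_T$ and $Q\in\Mart$ with
\begin{equation}\label{cheap}
\MOT(c^*)-E_Q[c^*]\ge A/100
\end{equation}
and with the additional property stated.
\begin{itemize}
\item[(i)] Suppose that $\eps>0$ is small enough, depending on $A$ and $\beta$, and that $T\ge A^2\eps^{-p}$. Then $W_1(Q_t,\hQ_t)\le\eps$ for all $t$, and $Q_t=\hQ_t$ for $t>A^2\eps^{-p}$.
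\item[(ii)] Suppose that $N$ is large enough, depending on $A$ and $\beta$, that $T\ge10^{12}A^2N^{1+\beta}$, and that $\mathcal K$ is a given set of at most $N$ strikes. Then $Q$ and $\hQ$ give the same price to every call with strike in $\mathcal K$, at every maturity.
\end{itemize}
\end{proposition}

\begin{proof}
We take $\hQ$ from Lemma \ref{lemadm}. By Lemma \ref{lemforce} it suffices to achieve $E_Q[c^*]\le A/200$.

We use the following observation twice. Let $\nu_1,\dots,\nu_T$ be probability measures with mean $x_0$ that increase in convex order, and let $\alpha$ be a measure with $\alpha\le\nu_t$ for all $t$. Leave the mass $\alpha$ at rest after date $1$ and apply Strassen's theorem to the measures $\nu_t-\alpha$. This gives $Q\in\Mart$ with marginals $\nu_t$ and
\begin{equation}\label{rest}
Q(X_T\ne X_1)\le1-\alpha(I).
\end{equation}

\textbf{Item (i)}. Use the sequential schedule with $\vartheta=0$ and $54\,\ell^{1+\beta}=\eps$. As $\eps\to0$,
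\[
T_0\sim\frac{4A^2k^2}\ell\sim\frac{A^2}{400}\,\ell^{-1-2\beta}=\frac{54^p}{400}\,A^2\eps^{-p}.
\]
Since $54^{3/2}<400$, we have $T_0\le A^2\eps^{-p}$ for small $\eps$.

Let $\nu_t=\mu_{t'}$, where $t'\le t$ is the last date at which all rods are at rest. These measures increase in convex order, and $\nu_t=\mu_t$ for $t\ge T_0$. To pass from $\nu_t$ to $\mu_t$ one translates at most the left block and one rod, once each. Hence
\[
W_1(\nu_t,\mu_t)\le\frac{4\ell}{3k}\le54\,\ell^{1+\beta}=\eps .
\]
Let $\alpha$ be $\alpha_0$ plus the resting rods. Then \eqref{rest} gives $E_Q[c^*]\le32A^2\le A/200$.

\textbf{Item (ii)}. Use the parallel schedule with $\ell=10^{-6}/(N+1)$. Then $T_0\sim\frac15A^2\ell^{-1-\beta}$, so $T_0\le10^{12}A^2N^{1+\beta}$ for large $N$. Put $\Pi=\Pi_{\mathcal K\cup\{0,1\}}$ and $\nu_t=\mu_t\Pi$. The kernel $\Pi$ preserves convexity, and it fixes affine functions and calls with strikes in $\mathcal K$. So the $\nu_t$ increase in convex order and have the required means and call prices.

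Let $\gamma(y)$ be the reciprocal of the length of the component of $(0,1)\setminus\mathcal K$ that contains $y$. Then $\int_0^1\gamma\le N+1$. For $y<y'$, the total variation distance between $\Pi(y,\cdot)$ and $\Pi(y',\cdot)$ is at most $\int_y^{y'}\gamma$.

The part of $\mu_t$ carried by the rods takes only two values $\pi,\pi'$ as $t$ varies. By the previous bound, the total variation distance between $\pi\Pi$ and $\pi'\Pi$ is at most
\begin{equation}\label{tv}
\frac1{3k}\sum_{j=1}^k\int_{z_j-5\ell/2}^{z_j+5\ell/2}\gamma(y)\,dy .
\end{equation}
Draw $\vartheta$ uniformly from $[-\sigma/4,\sigma/4]$. The $j$-th interval in \eqref{tv} stays in the $j$-th cell and covers any given point with probability at most $10\ell/\sigma=20k\ell$. So for some $\vartheta$ the quantity \eqref{tv} is at most $\frac{20}3\ell(N+1)\le7\cdot10^{-6}$.

Fix this $\vartheta$ and take $\alpha=\alpha_0\Pi+(\pi\Pi\wedge\pi'\Pi)$. Then \eqref{rest} gives
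\[
Q(X_T\ne X_1)\le64A^2+7\cdot10^{-6}\le10^{-5}.
\]
For $\phi(y)=(y-\frac12)^2$ the function $\Pi\phi$ is $1$-Lipschitz. The measures $\mu_T$ and $\mu_1$ differ only by the translation of the blocks, so \eqref{drift} gives
\[
E_Q[(X_T-X_1)^2]=\int\Pi\phi\,d(\mu_T-\mu_1)\le\tfrac23\cdot12A^2=8A^2 .
\]
By the Cauchy--Schwarz inequality, $E_Q[c^*]\le\frac12(8\cdot10^{-5})^{1/2}A\le A/200$.
\end{proof}

\begin{remark}
The densities in (i) need not vanish anywhere. Take $\beta=1$ and note that $x_0=1/2$. Mix both $\hQ$ and $Q$, with weight $\eta=(A/400)^2$, with the law under which $X_1=\dots=X_T$ is uniform. This increases neither $E_Q[c^*]$ nor $W_1(Q_t,\hQ_t)$. By \eqref{domin} it lowers $\MOT(c^*)$ by at most $A/200$. A gap of $A/200$ therefore remains with reference densities in $[\eta,30]$, where $\eta$ does not depend on $\eps$.
\end{remark}

\section{Applications to the three penalizations}\label{secappl}

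\subsection{Wasserstein penalties}

\begin{lemma}\label{leminterp}
Let $\hQ\in\mathcal Q_T$, $Q\in\Mart$ and $\eps_t=W_1(Q_t,\hQ_t)$. Then for $t\ge1$,
\[
\|F_t-\hF_t\|_\infty\le2M\eps_t^{p-1},\qquad\|F_t-\hF_t\|_2^2\le2M\eps_t^{p}.
\]
\end{lemma}

\begin{proof}
Regard $F_t$ and $\hF_t$ as functions on $\R$; they agree outside $I$. Suppose that $F_t(y)-\hF_t(y)=a>0$. Since $F_t$ is nondecreasing and $\hF_t$ is H\"older continuous, the difference is at least $a/2$ on $[y,y+(a/2M)^{1/\beta}]$. Hence $\eps_t\ge(a/2)^{1+1/\beta}M^{-1/\beta}$, which gives $a\le2M\eps_t^{\beta/(1+\beta)}=2M\eps_t^{p-1}$. For a negative difference, argue to the left of $y$. The second bound follows from $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmW}]
Let $Q\in\Mart$ and $\eps_t=W_1(Q_t,\hQ_t)$. If $\sum_tG(\eps_t)>1$, the penalized cost of $Q$ exceeds $\MOT(c)$, because $c$ has oscillation at most $1$. Otherwise
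\[
\sum_t\eps_t^p\le\kappa\sum_t\big(1/T+G(\eps_t)\big)\le2\kappa,
\]
and \eqref{cramer} with Lemma \ref{leminterp} gives $\MOT(c)-E_Q[c]\le3(4M\kappa)^{1/4}$. This proves the upper bound, and with it sufficiency.

Conversely, suppose that $\kappa(T_n,G_n)>\eta>0$ along a subsequence. Then there are $e_n\in(0,1]$ with
\[
T_n\ge\eta\,e_n^{-p},\qquad G_n(e_n)\le e_n^p/\eta .
\]
After passing to a further subsequence, one of two cases occurs.

\textit{Case 1}: $e_n\to0$. Take $A=\min(10^{-4},\eta/200)$, so that $A^2\le\eta$. For large $n$, Proposition \ref{propex}(i) applies with $\eps=e_n$ and $T=T_n$. The total penalty of its measure $Q$ is at most
\[
A^2e_n^{-p}G_n(e_n)\le A^2/\eta\le A/200 .
\]
By \eqref{cheap}, $\Gamma^W(T_n,G_n)\ge A/200$.

\textit{Case 2}: $e_n\ge e>0$ for all $n$. By convexity, $G_n(\eps)\le\eps\,G_n(e_n)/e_n\le\eps/\eta$ for $\eps\le e$. For $r\le1/2$ with $2r^2\le e$, Example \ref{exone} gives
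\[
\Gamma^W(T_n,G_n)\ge r/12-2r^2/\eta .
\]
This is a positive constant if $r$ is fixed small enough.
\end{proof}

\begin{remark}
If the worst case is taken over all $\hQ\in\Mart$, then $q=1$ is the only exponent $q\ge1$ for which the penalties $nW_1^q$ give convergence uniformly in $T$. For $q=1$, use \eqref{cramer} and $\|F_t-\hF_t\|_2^2\le W_1(Q_t,\hQ_t)$ to bound the gap by $\sup_{s\ge0}(3s^{1/4}-ns)$, which tends to $0$. For $q>1$, apply Corollary \ref{corW} with $\beta$ so small that $p<q$.
\end{remark}

The example of Section \ref{secexample} cannot be realized with equicontinuous densities. For these, balls of vanishing radius suffice whatever the horizon.

\begin{proposition}
Suppose that $\hQ\in\Mart$ has marginal densities $\widehat f_1,\dots,\widehat f_T$ on $I$ that are bounded by $M$ and have a common modulus of continuity $\varpi$. Let $0<r\le1/2$. If $Q\in\Mart$ satisfies $W_1(Q_t,\hQ_t)\le r^4$ for all $t$, then for every $c\in\mathcal L_T$,
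\[
\MOT(c)\le E_Q[c]+r+2\big(6M^2r+2\varpi(r)\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
The density bound forces $x_0\in[\frac1{2M},1-\frac1{2M}]$. Let $X$ have law $Q$, and let $\xi$ be independent of $X$ and uniform on $[x_0-\frac1{2M},x_0+\frac1{2M}]$. Put $\widetilde X_0=x_0$ and $\widetilde X_t=(1-r)X_t+r\xi$ for $t\ge1$. This is a martingale in $I$, and $|c(\widetilde X)-c(X)|\le r$.

The density of $\widetilde X_t$ at $y\in I$ is $\frac MrQ_t(J)$, where $J\subset I\cap[y-r,y+r]$ is an interval of length at most $r/(M(1-r))$. Lemma \ref{leminterp} with $\beta=1$ gives $Q_t(J)\le\hQ_t(J)+4Mr^2$. So the density is at most
\[
\frac{\widehat f_t(y)+\varpi(r)}{1-r}+4M^2r\le\widehat f_t(y)+6M^2r+2\varpi(r).
\]
Now apply \eqref{domin} to the law of $\widetilde X$.
\end{proof}

\subsection{Finitely many call prices}

\begin{proof}[Proof of Theorem \ref{thmC}]
Take the strikes $jh$, $j=1,\dots,N$, with $h=1/(N+1)$, and let $Q$ have zero penalty. The call prices under $Q$ and $\hQ$ also agree at the strikes $0$ and $1$. Hence $F_t$ and $\hF_t$ have the same average on $[jh,(j+1)h]$ for every $j\in\mathbb Z$. Comparing $F_t(y)$ with its averages on the two neighbouring intervals of this form gives
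\[
\hF_t(y-2h)\le F_t(y)\le\hF_t(y+2h).
\]
Thus $\|F_t-\hF_t\|_\infty\le2Mh^\beta$ and $\|F_t-\hF_t\|_1\le4h$. By \eqref{cramer} the gap is at most $3(8MTh^{1+\beta})^{1/4}$. This proves the upper bound, and with it sufficiency.

Conversely, suppose that $T_n\ge\eta N_n^{1+\beta}$ along a subsequence, with $\eta>0$. We may assume that $N_n$ either tends to infinity or is bounded. In the first case, Proposition \ref{propex}(ii) with $A=\min(10^{-4},10^{-6}\sqrt\eta)$ gives $\Gamma^C(T_n,N_n)\ge A/100$ for large $n$.

In the second case, given $\mathcal K$, put $S=\mathcal K\cup\{0,1\}$. Take $\hQ_t=\Leb$ for $t\ge1$ and $c(x)=\operatorname{dist}(x_1,S)$. A component of $I\setminus S$ of length $a$ contributes $a^2/4$ to $\MOT(c)$, so $\MOT(c)\ge1/(4N_n+4)$. The marginals $Q_t=\Leb\,\Pi_S$ have zero penalty and zero cost. Hence $\Gamma^C(T_n,N_n)$ stays away from zero.
\end{proof}

\subsection{Penalties induced by utility functions}

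\begin{proof}[Proof of Theorem \ref{thmU}]
\textbf{Step 1}: general $u$. Apply Theorem \ref{thmhedge} with $\delta\le1$. Use (b) for the martingale that jumps to $\{0,1\}$ at date $1$ and stays there. The $\varphi_t$ vanish at $0$ and $1$, so $m\le\max c\le\MOT(c)+1$. Then (c) gives $\sum_t\int\varphi_t\,d\hQ_t\ge-1-2\delta$. Since $\varphi_t\le L_t/(8\delta)$ and $0\le\rho_t\le\omega$, we conclude that
\[
\|\varphi_t\|_\infty\le\frac1{4\delta},\qquad\sum_{t=1}^T\int|\varphi_t|\,d\hQ_t\le\frac1{4\delta}+1+2\delta\le\frac4\delta .
\]

Put $\theta(r)=\sup_{0<|x|\le r}(x-u(x))/|x|$, which tends to $0$ as $r\downarrow0$. By the definition of $v^*$,
\[
\int\varphi_t\,dQ_t+\mathcal D_t(Q_t)\ge\int nu(\varphi_t/n)\,d\hQ_t\ge\int\varphi_t\,d\hQ_t-\theta\Big(\frac1{4n\delta}\Big)\int|\varphi_t|\,d\hQ_t .
\]
Summing over $t$ and using (b) and (c), we get
\[
\Gamma^u(T,n)\le2\delta+\frac4\delta\,\theta\Big(\frac1{4n\delta}\Big).
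\]
The right side does not depend on $T$. Let $n\to\infty$ and then $\delta\downarrow0$.

\textbf{Step 2}: exponential utility. Pinsker's inequality gives $\|F_t-\hF_t\|_2^2\le\frac12H(Q_t|\hQ_t)$. By \eqref{cramer},
\[
\Gamma^u(T,n)\le\sup_{s\ge0}\big(3(s/2)^{1/4}-ns\big)=\tfrac94\big(\tfrac3{8n}\big)^{1/3}\le2n^{-1/3}.
\]
Example \ref{exone} with $r=\frac14n^{-1/3}$ gives
\[
\Gamma^u(T,n)\ge\frac r{12}-2nr^4=\frac5{384}\,n^{-1/3}\ge\frac1{80}\,n^{-1/3}.\qedhere
\]
\end{proof}

\begin{example}
Theorem \ref{thmU} fails if \eqref{claims} is weakened to Lipschitz continuity in the supremum norm. Let $T=2k+1$ and $x_0=1/2$. For $t\ge1$ let $\hQ_t$ and $Q_t$ be the symmetric laws on $\{0,\frac12,1\}$ with
\[
\hQ_t(\{\tfrac12\})=\frac12-\frac{\lfloor t/2\rfloor}{4k},\qquad Q_t(\{\tfrac12\})=\frac12-\frac{\lfloor(t-1)/2\rfloor}{4k}.
\]
Each family determines a unique martingale, because $0$ and $1$ are absorbing. The first jumps only at even dates after date $1$, and the second only at odd dates. The claim $c=\frac12\max_{1\le j\le k}|x_{2j}-x_{2j-1}|$ is $1$-Lipschitz in the supremum norm, with $\MOT(c)=1/16$ and $E_Q[c]=0$. All atoms have mass at least $1/4$, so the $\chi^2$ bound gives $\sum_tH(Q_t|\hQ_t)\le1/k$. For exponential utility the gap is therefore at least $1/16-n/k$.
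\end{example}

\appendix
\section{Appendix}

We use the following standard facts about a Lipschitz function $f$ on $I$. Its convex envelope $\co f$ is Lipschitz, agrees with $f$ at $0$ and $1$, and is affine near every point where $\co f<f$. The map $\co$ is monotone and commutes with adding constants.

\begin{lemma}\label{lemco}
Let $f,g$ be Lipschitz on $I$ with $f\preceq g$. Then $\co f\preceq\co g$ and $\co g-\co f\ge g-f$.
\end{lemma}

\begin{proof}
Put $\phi=g-f$ and $\Phi=\co g-\co f$. The function $\co f+\phi$ is a convex minorant of $g$, so $\Phi\ge\phi$.

Let $0<y<1$. If $\Phi(y)=\phi(y)$, a supporting line of $\phi$ at $y$ also supports $\Phi$ from below. If $\Phi(y)>\phi(y)$, then $\co f(y)<\co g(y)-\phi(y)\le f(y)$. In that case $\co f$ is affine near $y$, and so $\Phi$ is convex near $y$.

Thus $\Phi$ has a local supporting line from below at every interior point. If $\Phi$ were not convex, then $\Phi$ minus one of its chords would have a positive maximum between the endpoints of that chord. There can be no such line at the rightmost maximizer. Hence $\Phi$ is convex.
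\end{proof}

\begin{lemma}\label{lemdiag}
Let $a$ be Lipschitz on $I$, let $L\ge0$, $\delta>0$ and $\lambda=L/\delta$. Let $w:I^2\to\R$ satisfy $0\preceq w(z;\cdot)\preceq a$ and $|w(z;y)-w(z';y)|\le L|z-z'|$. Define
\[
g(y)=\inf_{z\in I}\Big(w(z;y)+\frac\lambda2(y-z)^2\Big)-\frac\lambda2\omega(y),\qquad f=\co g .
\]
Then $f$ is Lipschitz, $0\preceq f\preceq a-\lambda\omega$, and
\[
w(y;y)-\delta L\le f(y)+\frac\lambda2\omega(y)\le w(y;y)\qquad\text{for all }y\in I.
\]
\end{lemma}

\begin{proof}
Since $0\preceq w(z;\cdot)\preceq a$, the oscillation of the slopes of $w(z;\cdot)$ is at most that of the slopes of $a$. Also $w(z;1)-w(z;0)$ is bounded in $z$. So the functions $w(z;\cdot)$ are uniformly Lipschitz, and $g$ and $f$ are Lipschitz.

For each $z$ the function $y\mapsto\omega(y)+(y-z)^2$ is affine. Therefore
\[
a(y)-\lambda\omega(y)-g(y)=\sup_{z\in I}\Big(a(y)-w(z;y)-\frac\lambda2\big(\omega(y)+(y-z)^2\big)\Big)
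\]
is convex, that is, $g\preceq a-\lambda\omega$. As $a-\lambda\omega$ is itself convex, Lemma \ref{lemco} gives $f\preceq a-\lambda\omega$.

The upper bound on $f$ follows from $f\le g$ by taking $z=y$. For the lower bound fix $y_0\in I$. Since $Lr\le\frac\lambda2r^2+\frac{\delta L}2$ for all $r$,
\[
w(y_0;y)-w(z;y)\le L|y_0-y|+L|y-z|\le\frac\lambda2(y-y_0)^2+\frac\lambda2(y-z)^2+\delta L .
\]
Hence the convex function
\[
y\mapsto w(y_0;y)-\frac\lambda2\big(\omega(y)+(y-y_0)^2\big)-\delta L
\]
lies below $g$, and so below $f$. Evaluating it at $y=y_0$ completes the proof.
\end{proof}

\end{document}
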